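# How Much Precision Must Depth Keep? A Sharp Memory Law for Quantized Residual Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many bits must pass between layers if a depth-$D$ residual computation is to follow its exact trajectory? Existing bounds concern particular arithmetics, such as write-back, error feedback and stochastic rounding. We determine the optimum over all one-pass executors, charging every carry and auxiliary register. For Lipschitz fields, error $O(1/D)$ takes $2\log_2D+O(1)$ bits per coordinate in the worst case and $\frac43\log_2D+O(1)$ in root mean square. Write-back with suitable rounding thresholds attains both, and its error bound stops growing with depth. For one field of smoothness $s>1$, the coefficients become $1+1/s$ and $1+1/(2s+1)$, and a carry of boundedly many bits attains them. Without a carry, the root-mean-square coefficient can be lowered to $5/4$ and no further.

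## At a Glance: Master Law and Central Claims

> **Master law.** With $b$ persistent bits per coordinate and fields of smoothness $s$, the least possible $L^p$ arithmetic error is
> $$\boxed{\mathcal A_p(D,b)\asymp 2^{-b}\sqrt{n\min\{p,n\}},\qquad n=\min\{D,\,2^{b/(1+s)}\}}$$
> uniformly in $D$, large $b$, and $1\le p\le\infty$. This holds for every schedule when $s\le1$, and for a single field when $s>1$.

The table gives the coefficient of $\log_2D$ in the bit width for error $O(1/D)$. The last three rows are sharp to within $O(1)$ bits.

| Setting | Worst case | Root mean square |
|---|---|---|
| Earlier sufficient bounds | $2$ | $3/2$ |
| Lipschitz fields, any schedule, any executor | $2$ | $4/3$ |
| One field of smoothness $s>1$, any executor | $1+1/s$ | $1+1/(2s+1)$ |
| $C^{1,1}$ fields, balanced schedule, no carry | $3/2$ | $5/4$ |

## 1. Introduction

In the resource theory of Soltanalian (2026), a schedule of $D$ low-bit residual steps approaches its infinite-depth limit at rate $1/D$. Finite arithmetic threatens this rate. Rounding the state to a grid of spacing $\Delta$ can cost $D\Delta$, which calls for $2\log_2D$ bits. Error feedback removes the factor $D$, but the factor returns when the carry is itself rounded. That paper concludes that precision can be moved between registers but cannot be removed from the account.

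These are sufficient conditions for two designs. They leave open a question about all designs:

> *If arithmetic may be organized in any way, and only the total memory passed between layers is charged, how much precision does depth require?*

### 1.1 Effective depth

A field of smoothness $s$ can be changed by about $n^{-s}$ on an interval of length $1/n$ without being changed elsewhere. This moves the state by $n^{-1-s}$, which is one grid cell when $n=\Delta^{-1/(1+s)}$. The master law says that an optimal executor behaves as if it made $n$ rounding errors, however many further layers it runs.

Two difficulties separate this estimate from a theorem. An executor must keep its state accurate at every layer, because the next field is evaluated there. A lower bound, in turn, cannot assume that the memory represents a point of a grid.

**Road map.** Section 3 defines executors and states the law. Sections 4 and 5 construct optimal executors, and Section 6 proves necessity. Section 7 determines what can be achieved without a carry.

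## 2. Related Work and Novelty Boundary

### 2.1 Write-back, feedback, and dither

The closest work is that of Patel and Soltanalian (2026). They compute exact amplification factors for write-back and first-order feedback when local errors range freely over balls, and show that write-back can win at equal storage. We optimize over the arithmetic itself.

Stochastic rounding replaces $D\Delta$ by $\sqrt D\Delta$ (Hopkins et al., 2020; Connolly et al., 2021). Stratified rounding thresholds appear in Wu (2021) and Suresh et al. (2022), and Khilar (2026) applies low-discrepancy thresholds to recurrent states. Section 4 uses this idea. Its exponent is that of jittered sampling in planar discrepancy (Beck, 1987).

### 2.2 Streaming and numerical complexity

Wang (2024) proves tight width bounds for deterministic approximate counting. Braverman et al. (2020) prove an $\Omega(\log n)$ memory bound for majority on random bits. Our question needs the coefficient of the logarithm, for every moment and under a smoothness constraint. Space bounds for differential equations in computable analysis (Kawamura, 2010; Blanc and Bournez, 2024) allow the field to be reread and concern polynomial space.

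We borrow disjoint bumps and interpolation with a random correction from Bakhvalov (1959); see Heinrich and Milla (2008) for differential equations. Recovering a number from a residue and a nearby estimate is the principle of Wyner–Ziv coding and modulo converters (Wyner and Ziv, 1976; Ordentlich et al., 2018).

### 2.3 Directional discrepancy

The exponent in Section 7 corresponds to the $N^{1/5}$ discrepancy studied by Brandolini and Travaglini (2021), Bilyk and Mastrianni (2022), and Beretti (2024). Those results concern point sets, whereas a general rounding rule need not be monotone. Our proof follows Beck's principle of amplifying an unavoidable integrality error by Fourier analysis. The matching construction uses the sawtooth of pulse-width modulation.

## 3. Finite-Memory Residual Execution

### 3.1 Instances and executors

Let $h=1/D$ and $t_k=kh$, and let $|\cdot|$ be the maximum norm on $\mathbb R^q$. Fix a schedule $\sigma\in[J]^D$. An *instance* consists of $z_0\in[0,1]^q$ and fields $G_1,\dots,G_J:[0,1]\times\mathbb R^q\to\mathbb R^q$. Its ideal trajectory is
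$$z_{k+1}=z_k+hG_{\sigma_k}(t_k,z_k).$$
One network input determines one instance. The fields may depend on that input, as they do in unfolded networks.

Fix $L\ge1$. For $0<s\le1$, the class $\mathcal F_s$ requires
$$|G_j|\le L,\qquad |G_j(t,z)-G_j(t',z')|\le L(|t-t'|^s+|z-z'|).$$
For $s>1$, put $r=\lceil s\rceil-1$. The class $\mathcal F_s\subset\mathcal F_1$ further requires all partial derivatives in $(t,z)$ through order $r$ to be bounded by $L$, and those of order $r$ to be $(s-r)$-Hölder with constant $L$.

A *$b$-bit executor* has a memory $w_k$ taking at most $2^{qb}$ values and operates by
$$w_0=F_{\rm in}(z_0),\qquad \widehat z_k=O_k(w_k),\qquad w_{k+1}=F_k\bigl(w_k,G_{\sigma_k}(t_k,\widehat z_k)\bigr).$$
The maps are arbitrary measurable functions. They may depend on the depth, the schedule, the class, and a random seed independent of the instance. The model includes floating point, vector quantization, and error feedback of any order with stored carries. Put
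$$\mathrm{err}=\max_{k\le D}|\widehat z_k-z_k|,\qquad 
\mathcal A_p(D,b)=\inf_{\text{executors}}\ \sup_{\text{instances}}\|\mathrm{err}\|_{L^p(\text{seed})}.$$
Unless stated otherwise, $c,C$ and the meaning of "small $\Delta$" depend only on $s,q,J,L$.

### 3.2 The memory law

Write $\Psi_p(n)=\sqrt{n\min\{p,n\}}$.

**Theorem 1 (Depth–memory law).** *Let $s>0$, with $J=1$ if $s>1$. For every $D\ge1$, every schedule, every $b\ge C$ and every $1\le p\le\infty$,*
$$c\,2^{-b}\Psi_p(n)\le\mathcal A_p(D,b)\le C\,2^{-b}\Psi_p(n),\qquad n=\min\{D,2^{b/(1+s)}\}.$$
*For $p=\infty$ a deterministic executor attains the upper bound. The lower bound holds for every $J$ and for the endpoint alone, with $c$ depending only on $s$.*

Solving for $b$ gives the two middle rows of the table.

Both constructions keep $\widehat z_k\in\Delta\mathbb Z^q$, together with $O(1)$ further bits. For small $\Delta$ and $n=\min\{D,\Delta^{-1/(1+s)}\}$, they will satisfy
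$$\Pr\{\mathrm{err}>C\Delta\sqrt{nu}\}\le e^{-u}\quad(1\le u\le n),\qquad \mathrm{err}\le C\Delta n\ \text{ for every seed}.\tag{1}$$
Integrating gives $\|\mathrm{err}\|_p\le C\Delta\Psi_p(n)$. Since $\Delta n\le\Delta^{s/(1+s)}$, the state stays in $[-L-2,L+2]^q$. Thus $\Delta=C2^{-b}$ fits the memory, and (1) implies the upper bound.

We repeatedly use the maximal Azuma–Hoeffding inequality: a martingale starting at zero, with $N$ differences bounded by $a$, exceeds $x$ in absolute value at some time with probability at most $2e^{-x^2/(2Na^2)}$.

## 4. Write-Back Without a Depth Penalty

Put $M=h/\Delta$. Given thresholds $\theta_k\in[0,1)$, shared by all coordinates and inputs, *threshold write-back* is
$$\widehat z_0=\Delta\lfloor z_0/\Delta\rfloor,\qquad 
\widehat z_{k+1}=\widehat z_k+\Delta\bigl\lfloor MG_{\sigma_k}(t_k,\widehat z_k)+\theta_k\bigr\rfloor.$$
It stores no carry. For a real sequence $\gamma$, define
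$$\operatorname{disc}(\gamma)=\max_{i\le D}\Bigl|\sum_{k<i}\bigl(\lfloor M\gamma_k+\theta_k\rfloor-M\gamma_k\bigr)\Bigr|.$$

### 4.1 Removing state feedback

Our thresholds will be strongly dependent, and the executed increments depend on earlier thresholds. Monotonicity lets us replace those increments by deterministic sequences.

**Lemma 2 (Comparison).** *Let $\varepsilon>0$ and $\Lambda(t)=\varepsilon/2+L\varepsilon e^{2Lt}$. Suppose $|\gamma_k-G_{\sigma_k}(t_k,z_k)|\le\varepsilon/2$ for all $k$. If the $2q$ test sequences $\gamma_k^{(l)}\pm\Lambda(t_k)$ all satisfy $\Delta(1+\operatorname{disc})\le\varepsilon$, then $\mathrm{err}\le e^{2L}\varepsilon$.*

**Proof.** Put $E(t)=\varepsilon e^{2Lt}$ and suppose $|\widehat z_k-z_k|\le E(t_k)$ for $k<i$. Coordinate $l$ of each executed field value then lies between $\gamma_k^{(l)}\pm\Lambda(t_k)$. Since the floor is monotone,
$$|\widehat z_i-z_i|\le\varepsilon+h\sum_{k<i}\bigl(\varepsilon+LE(t_k)\bigr)\le\varepsilon+\int_0^{t_i}2LE=E(t_i).$$
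Induction finishes the proof. ∎

### 4.2 Many roundings at the price of one

Let $\phi(\sum_ja_j2^j)=\sum_ja_j2^{-j-1}$, with $a_j\in\{0,1\}$, be the van der Corput map. List $0,\dots,m-1$ in increasing order of $\phi$ as $\pi(0),\dots,\pi(m-1)$.

**Lemma 3 (Stratified block).** *Let $\theta_i$ be the fractional part of $U+\pi(i)/m$, for any real $U$. Suppose $|x_i|\le X$ and $\max x_i-\min x_i\le\omega$. Then $Y_l=\sum_{i<l}(\lfloor x_i+\theta_i\rfloor-x_i)$ satisfies*
$$|Y_m|\le m\omega+1,\qquad |Y_l|\le m\omega+C\log(2+mX)\quad(l\le m).$$

**Proof.** By monotonicity it suffices to treat $x_i=x$, at a cost of $m\omega$. Hermite's identity gives $\sum_{i<m}\lfloor x+\theta_i\rfloor=\lfloor mx+\{mU\}\rfloor$, proving the first bound.

The first $l$ listed integers form a set $\{a<m:\phi(a)<y\}$. The preimage under $\phi$ of a dyadic interval of length $2^{-j}$ is a residue class modulo $2^j$. Approximate $[0,y)$ from inside and outside, to within $1/v$, by $O(\log(2+v))$ dyadic intervals. It follows that any $v$ consecutive nonnegative integers contain $vy+O(\log(2+v))$ with $\phi<y$. In particular $l=my+O(\log(2+m))$. Hence an interval of $v$ integers in $[0,m)$ contains $vl/m+O(\log(2+v))$ of the first $l$ listed values.

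The summand $\lfloor x+\theta_i\rfloor$ takes at most two consecutive values, each on a cyclic interval of values of $\pi(i)$. The rarer occurs at most $m|x|+1$ times. The partial sum is therefore $l/m$ times the full sum, up to $O(\log(2+mX))$. ∎

**Proposition 4.** *For $0<s\le1$ and every schedule, threshold write-back achieves (1).*

**Proof.** Divide the layers into at most $\lceil n\rceil$ windows of $\lceil D/n\rceil$ consecutive layers, the last possibly shorter. A *cell* consists of the layers in one window that use one atom. Give each cell the thresholds of Lemma 3, with an independent uniform $U\in[0,1)$.

Take $\gamma_k=G_{\sigma_k}(t_k,z_k)$ and $\varepsilon\le1$, and fix a test sequence of Lemma 2. If $n=D$, each cell is one layer and its error is at most one. Otherwise $n=\Delta^{-1/(1+s)}$, and a cell of $m$ layers has $mM\le2n^s$. On that cell the test sequence is bounded by $C$ and oscillates by at most $Cn^{-s}$. By Lemma 3, a complete cell contributes $O(1)$ and a partial cell contributes $O(\log(2+n))$.

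Each threshold is uniform, so the window totals are centered. They are also independent and bounded. Consequently $\operatorname{disc}\le Cn$ always. With probability at least $1-e^{-u}$, all $2q$ test sequences have $\operatorname{disc}\le C\sqrt{nu}$. Apply Lemma 2 with $\varepsilon=(C+1)\Delta\sqrt{nu}$, which is at most one for $u\le n$ and small $\Delta$. The choice $u=n$ gives the bound for every seed. ∎

**Corollary 5 (One table for a full map).** *Let $s=1$, and let $z_0$ and the fields depend Lipschitz-continuously, in the supremum norm, on an input in a bounded subset of $\mathbb R^d$. Every schedule has a deterministic threshold table with*
$$\sup_{\text{inputs}}\mathrm{err}\le C\Delta^{3/4}\sqrt{\log(1/\Delta)}.$$
*Here $C$ may depend on the input family, but not on $D$ or the schedule.*

**Proof.** By Gronwall's inequality, the ideal field values are Lipschitz in the input. Choose a net of $O(\Delta^{-d})$ inputs that approximates them to within $\Delta/2$. The slack in Lemma 2 lets the test sequences of a net point serve for all nearby inputs. Take a union bound with $u=C\log(1/\Delta)$, or use the sure bound if this exceeds $n$. ∎

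**Engineering consequence.** The first-order synthesis law survives, uniformly over such inputs, with $\frac43\log_2D+O(\log\log D)$ state bits and no carry. A finite optimal depth is not inherent in write-back.

## 5. Smooth Fields and a Bounded Modular Carry

Let $s>1$, $J=1$ and $r=\lceil s\rceil-1$. High-order quadrature can reconstruct a long increment from a few field values, but storing a second copy of the state would double the memory. The running state already approximates the result, so we store only the result's last few bits.

**Lemma 6 (Discrete Taylor bound).** *Let $y_k$ be an exact Euler trajectory on a window, started anywhere, and let $g_k=G(t_k,y_k)$. If $P$ is the polynomial of degree at most $r$ interpolating $g$ at layers $a,\dots,a+r$, then $|g_k-P(k)|\le C|t_k-t_a|^s$ throughout the window.*

**Proof.** Put $G^{[0]}=G$ and
$$G^{[i+1]}(t,z)=h^{-1}\bigl\{G^{[i]}(t+h,z+hG(t,z))-G^{[i]}(t,z)\bigr\}.$$
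Writing this quotient as an integral of first derivatives shows that $G^{[i]}$ has bounded Hölder norm of order $s-i$, uniformly in $h$, for $i\le r$. Forward differences satisfy $\nabla^rg_k=h^rG^{[r]}(t_k,y_k)$. Thus
$$|\nabla^r(g-P)_k|\le Ch^r|t_k-t_a|^{s-r}.$$
All lower differences of $g-P$ vanish at $a$. Sum $r$ times from $a$, in either direction. ∎

**Lemma 7 (Long windows).** *Put $m_*=\lfloor D\Delta^{1/(1+s)}\rfloor$. There is a deterministic procedure with $O(1)$ auxiliary bits that runs any window of at most $m_*$ layers, from any grid state, and stays within $C\Delta$ of the exact trajectory from that state.*

**Proof.** Nearest rounding makes an error of at most $\min\{\Delta,Lh\}$ per layer. It therefore handles windows of at most $m_0=\max\{r+1,\lceil D\Delta\rceil\}$ layers.

Suppose length $m$, with $m_0\le m<m_*$, can be handled with error $A\Delta$. We extend the procedure to
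$$m'=\min\{m\lfloor\Delta^{-\kappa}\rfloor,m_*\},\qquad \kappa=\frac1{2r(1+s)}.$$
Since $m_*/m_0\le1/\Delta$, a bounded number of extensions suffices.

*The correction.* Let the window start at layer $a$, and let $y$ be the exact trajectory from $\widehat z_a$. Write $g_k=G(t_k,y_k)$ and $\widehat g_k=G(t_k,\widehat z_k)$. Run the old procedure on successive pieces of $m$ layers and on the remainder. In a full piece $[e-m,e)$, choose $r+1$ nodes $k_i$ at spacing $\lfloor m/(r+1)\rfloor$. Lagrange interpolation gives weights $\omega_i$ with
$$\sum_i\omega_iP(k_i)=h\sum_{k=a}^{e-1}P(k)\quad(\deg P\le r),$$
$$\Omega:=\sum_i|\omega_i|\le Cm'h(m'/m)^r\le C\Delta^{1/(2+2s)}.$$
Lemma 6, based at $e-m$, bounds the error of this rule on $g$ by
$$C(m'h)^{1+s}+C\Omega(mh)^s\le C(m'h)^{1+s}\le C\Delta.$$
At the end of the piece, replace the running state by
$$z^*=\widehat z_a+\sum_iQ(\omega_i\widehat g_{k_i}),$$
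where $Q$ is nearest rounding to the grid.

*Stability.* Suppose the error relative to $y$ is at most $A_1\Delta$ when the piece starts. Throughout the piece it is at most $A'\Delta$, where $A'=e^LA_1+A$. Hence
$$|z^*-y_e|\le C_1\Delta+L\Omega A'\Delta,$$
with $C_1$ independent of $A_1$. Take $A_1=C_1+1$. For small $\Delta$ the right side is at most $A_1\Delta$, which closes the induction over pieces.

*Memory.* The grid point $z^*$ lies within $(A_1+A')\Delta$ of the running state. It is therefore determined by that state and by $z^*/\Delta$ modulo a fixed integer exceeding $2(A_1+A')$. Store the residue of $\widehat z_a/\Delta$, and accumulate the residue of the sum as the nodes pass. These two residues per coordinate are the only new memory. ∎

**Proposition 8.** *For $s>1$ and $J=1$, a grid state and $O(1)$ auxiliary bits achieve (1).*

**Proof.** If $m_*\le r$, then $D\le Cn$ and Proposition 4 with $s=1$ suffices. Otherwise run Lemma 7 on windows of $m_*$ layers, whose duration is $\tau=m_*h\asymp1/n$.

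On a full window $[a,e)$, let $\Pi$ denote polynomial interpolation at $r+1$ nodes spaced as above, and draw a layer $K$ uniformly from the window. The rule
$$g\longmapsto h\sum_{k=a}^{e-1}\Pi g(k)+\tau\bigl(g_K-\Pi g(K)\bigr)$$
uses $r+2$ samples with total absolute weight $O(\tau)$. It is unbiased for $h\sum g_k$. On the exact trajectory $y$ from $\widehat z_a$, its error is $O(\tau^{1+s})=O(\Delta)$ by Lemma 6.

Apply the rule to $\widehat g$, round each weighted sample to the grid with a fresh uniform threshold, and add $\widehat z_a$. The result $z^*$ is always within $C\Delta$ of $y_e$. As in Lemma 7, two more residues let us install it as $\widehat z_e$.

Given the earlier windows, the sequence $\widehat g$ is deterministic. Thus $\zeta=z^*-y_e$ satisfies
$$|\zeta|\le C\Delta,\qquad |\mathbb E[\zeta\mid\text{past}]|=\Bigl|h\sum_k(\widehat g_k-g_k)\Bigr|\le C\tau\Delta.$$
The global errors $E_j$ at window boundaries obey $|E_{j+1}-E_j-\zeta_j|\le C\tau|E_j|$. Gronwall's inequality and Lemma 7 give
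$$\mathrm{err}\le C\Bigl(\Delta+\max_j\Bigl|\sum_{i<j}\zeta_i\Bigr|\Bigr).$$
The conditional means sum to $O(\Delta)$. Apply Azuma–Hoeffding to the $O(n)$ centered terms. ∎

**Smoothness consequence.** For a field with bounded derivatives of every order, $(1+\eta)\log_2D+O_\eta(1)$ bits suffice deterministically for every $\eta>0$. Merely recording the answer takes $\log_2D-O(1)$ bits.

## 6. Necessity for Every Executor

We first study summation of a stream in which rare increments have large ranges. An accurate executor must nearly preserve the sums of most windows. We use nested windows to decode independent digits, one at each scale, from a single memory state.

### 6.1 A streaming converse

Fix integers $B\ge2$ and $0\le K\le K'$, and put $R=2B$, $N=B^K$ and $\delta=R^{-K'}$. For $1\le i<N$, let $\nu(i)$ be the largest $j$ with $B^j\mid i$. Put $\nu(0)=K'$. Let $X_0,\dots,X_{N-1}$ be independent, with $X_i$ uniform on $[0,\delta R^{\nu(i)})^q$.

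**Lemma 9 (Successive decoding).** *Let $v_{-1}$ be constant. Let each $v_i$ be a function of $(v_{i-1},X_i)$ taking at most $2^{qb}$ values. If a function of $v_{N-1}$ estimates $\sum_iX_i$ with $L^p$ error at most $\delta\Psi_p(N)$, then*
$$b\ge\log_2(1/\delta)-C_B,$$
*where $C_B$ depends only on $B$.*

**Proof.** For a window $I=[i,k]$, put
$$S_I=\sum_{a\in I}X_a,\qquad \eta_I=S_I-\mathbb E[S_I\mid v_{i-1},v_k].$$

*Step 1: disjoint windows.* We claim that any $m$ disjoint windows and any coordinate $l$ satisfy
$$\sum_I\mathbb E|\eta_I^{(l)}|\le12\delta N.\tag{2}$$

Condition on the memories at both ends of every window and on all increments outside the windows. This fixes the output. The remaining constraint on each window is that its increments drive its initial memory to its final memory. The windows are therefore conditionally independent, and each has the law obtained by conditioning on its own two memories alone.

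Draw a conditionally independent copy, and put $T_I=S_I^{(l)}-S_I'^{(l)}$. The $T_I$ are conditionally independent and symmetric. Both streams have the same output and the original distribution, so $\|\sum T_I\|_p\le2\delta\Psi_p(N)$. Jensen's inequality gives $\mathbb E|\eta_I^{(l)}|\le\mathbb E|T_I|$.

For independent signs $\epsilon_I$ and real numbers $x_I$,
$$\Bigl\|\sum_I\epsilon_Ix_I\Bigr\|_p\ge\frac{\Psi_p(m)}{6m}\sum_I|x_I|.\tag{3}$$
Indeed, form $g=\lfloor\min\{p,m\}\rfloor$ groups of size at most $2m/g$. The $L^1$ Khintchine inequality, with constant $1/\sqrt2$, and Cauchy–Schwarz bound the mean absolute value of each group sum below by $\frac12\sqrt{g/m}$ times that group's $\ell^1$ norm. The signs of the group sums are independent of their magnitudes, and all are positive with probability $2^{-g}$. Since $2^{-g/p}\ge1/2$, inequality (3) follows.

Apply (3) to the $T_I$, using their symmetry. Because $m/\Psi_p(m)$ is nondecreasing and $m\le N$, we obtain (2).

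*Step 2: nested windows.* For $0\le k<N$ and $1\le j\le K'$, put
$$i_j=B^j\lfloor k/B^j\rfloor,\qquad I_j=[i_j,k],\qquad e_{j,l}(k)=\frac{\mathbb E|\eta_{I_j}^{(l)}|}{\delta R^{j-1}}.$$
As $k$ runs through one residue class modulo $B^j$, the windows $I_j$ are disjoint. Summing (2) over these classes gives
$$\frac1N\sum_ke_{j,l}(k)\le12R\,2^{-j}.\tag{4}$$

*Step 3: decoding one digit.* Expand
$$X_i=\delta\Bigl(f_i+\sum_{j=1}^{\nu(i)}R^{j-1}d_{i,j}\Bigr),$$
with independent uniform $f_i\in[0,1)^q$ and $d_{i,j}\in\{0,\dots,R-1\}^q$. Fix $k$ and select $d_j=d_{i_j,j}$, which exists because $\nu(i_j)\ge j$. Let $Y$ consist of all other digits and all fractions except $f_k$.

Consider a decoder that knows $v_k$, $Y$ and $d_{j+1},\dots,d_{K'}$. It knows every increment before $i_j$, and hence knows $v_{i_j-1}$. Moreover,
$$S_{I_j}=\text{known terms}+\delta R^{j-1}(d_j+U),\qquad U=R^{1-j}\Bigl(f_k+\sum_{a<j}R^{a-1}d_a\Bigr),$$
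and $U$ is uniform on $[0,1)^q$. From the two memories the decoder computes $S_{I_j}-\eta_{I_j}$. It thereby obtains $d_j+Z$, where
$$Z=\bigl\lfloor U-\eta_{I_j}/(\delta R^{j-1})\bigr\rfloor.$$

Write $e=e_{j,l}(k)$. Markov's inequality and uniformity of $U$ give $\Pr\{Z^{(l)}\ne0\}\le3\sqrt e$. Hence $\mathbb E|Z^{(l)}|\le e+3\sqrt e$.

An integer variable with mean absolute value $\mu$ has entropy, in bits, at most
$$\log_2(1+\mu)+\mu\log_2(1+1/\mu)+\min\{1,\mu\}\le4\sqrt\mu.$$
Here the first two terms are the geometric maximum-entropy bound for its magnitude, and the third accounts for its sign. Therefore
$$H\bigl(d_j^{(l)}\mid v_k,Y,d_{j+1},\dots,d_{K'}\bigr)\le\Theta(e),\qquad \Theta(e):=4\sqrt{e+3\sqrt e}.$$

*Step 4: counting.* The selected digits are independent of $Y$ and have total entropy $q\log_2(1/\delta)$. The chain rule gives
$$q\log_2(1/\delta)\le qb+\sum_{j,l}\Theta(e_{j,l}(k)).$$
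Average over $k$. Since $\Theta$ is increasing and concave, (4) proves the lemma with $C_B=\sum_{j\ge1}\Theta(12R\,2^{-j})<\infty$. ∎

### 6.2 Embedding the stream in a regular field

**Proof of the lower bound in Theorem 1.** Take every atom equal to one forcing $g(t)$, independent of the state.

Fix a smooth nonnegative bump supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Scale it to width $mh$ and center it on a slot of $m$ consecutive layers. It vanishes at all other layers and equals one at no fewer than $m/3$ layers. A vector multiple of it can thus realize any total increment of size at most $c_0(mh)^{1+s}$, with amplitude at most $3c_0(mh)^s$. For small $c_0=c_0(s)$, every sum of such bumps on disjoint slots lies in $\mathcal F_s$.

Choose an integer $a$ with $a^s\ge4$, and set $B=2a$. Then $R=4a\le a^{1+s}$. Let $N=B^K$ be the largest power of $B$ not exceeding $\max\{1,n/2\}$. Let $\delta=R^{-K'}$ be the largest such power with
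$$\delta<2^{-b}\min\{2^{-C_B},\,c_02^{-1-s}\}.$$
Then $N\asymp n$ and $\delta\asymp2^{-b}$. Also $K\le K'$, because $R^K\le N^{1+s}\le2^b$.

Use $X_0$ as the initial state. If $N>1$, put $m=\lfloor D/(2N)\rfloor\ge1$, and give $X_1,\dots,X_{N-1}$ successive slots of $ma^{\nu(i)}$ layers. The slots fit, because
$$m\sum_{i=1}^{N-1}a^{\nu(i)}\le mN\sum_{j\ge0}(a/B)^j\le D.$$
They realize the required increments, because $mh\ge1/(2n)$ and $n^{1+s}\le2^b$ imply $\delta R^j\le c_0(ma^jh)^{1+s}$. Set the remaining forcing to zero.

For each fixed seed, the executor's memories after initialization and after each slot are as in Lemma 9. Our choice of $\delta$ contradicts that lemma's conclusion. Hence the endpoint error exceeds $\delta\Psi_p(N)$ in $L^p$ over the instances. Fubini's theorem gives the same lower bound for the supremum over instances of the $L^p$ error over seeds. ∎

**Necessity consequence.** For Lipschitz fields, no carry, number format or joint encoding of coordinates saves more than $O(1)$ bits per coordinate over threshold write-back.

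## 7. What Smoothness Buys Without a Carry

### 7.1 Thresholds that sweep

Call a schedule *balanced* if there is a Lipschitz probability vector $\alpha(t)$, with entries at least $\alpha_0>0$, such that
$$\Bigl|\#\{k<i:\sigma_k=j\}-D\int_0^{t_i}\alpha_j\Bigr|\le J\qquad\text{for all }i,j.$$
The online simplex rounding of Soltanalian (2026) produces such schedules from $\alpha$. The case $J=1$ is included. Constants in this subsection may depend on $\alpha$.

**Theorem 10 (Carry-free upper law).** *For instances in $\mathcal F_2$, a balanced schedule, small $\Delta$ and $D\ge\Delta^{-2/3}$, threshold write-back achieves*
$$\|\mathrm{err}\|_p\le C\bigl(\Delta^{4/5}\min\{p,\Delta^{-1/3}\}^{2/5}+D^{-1}\bigr).$$

**Proof.** Summation by parts gives, for $f$ of bounded variation,
$$\Bigl|h\sum_{k<i,\ \sigma_k=j}f(t_k)-\int_0^{t_i}\alpha_jf\Bigr|\le Ch(\sup|f|+\operatorname{Var}f).\tag{5}$$
Let $\dot z=\sum_j\alpha_jG_j(t,z)$ with $z(0)=z_0$. By (5) and Gronwall's inequality, $|z(t_k)-z_k|\le C/D$. For $C/D\le\varepsilon\le1$, we may therefore use $\gamma_k=G_{\sigma_k}(t_k,z(t_k))$ in Lemma 2. On atom $j$, each test sequence samples a function
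$$\gamma(t)=G_j^{(l)}(t,z(t))\pm\Lambda(t)$$
of bounded $C^{1,1}$ norm. Fix a constant $\lambda$ with $|\gamma'|\le\lambda-1$ for all these functions.

Put $A_0=(\Delta^2\min\{p,\Delta^{-1/3}\})^{-1/5}$, so that $M\le\Delta^{-1/3}\le A_0\le\Delta^{-2/5}$. Let $m=\lceil A_0/M\rceil$ and $A=mM\in[A_0,2A_0]$. Group the successive uses of each atom into *frames* of $m$ layers. Each frame draws an independent uniform $S\in\{0,\dots,m-1\}$. Its $i$th layer $k$ receives
$$\theta_k=\frac{a_k+\{\lambda At_k\}}m,\qquad a_k=(\pi(i)+S)\bmod m.$$

Put $y(t)=\lfloor A(\gamma(t)+\lambda t)\rfloor-\lfloor\lambda At\rfloor$ and $\psi(x)=\{x\}-\frac12$. The rounding error at layer $k$ is exactly
$$\left(\Bigl\lfloor\frac{y(t_k)+a_k}m\Bigr\rfloor-\frac{y(t_k)}m\right)
+\frac{\psi(\lambda At_k)-\psi(A(\gamma(t_k)+\lambda t_k))}m.\tag{6}$$

In the second term, both phases have the form $A\chi$, with $\chi'\ge1$ Lipschitz. Since $\psi$ has a bounded primitive, integration by parts gives $\int_0^t\alpha_j\psi(A\chi)=O(1/A)$. Also $\operatorname{Var}\psi(A\chi)=O(A)$. By (5), the partial sums of this term are
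$$O\bigl((D/A+A)/m\bigr)=O\bigl(\Delta^{-1}(A^{-2}+D^{-1})\bigr).$$

The first term of (6) has mean zero, and it sums to zero over any complete frame on which $y$ is constant. The function $y$ is a difference of two monotone integer functions of total increase $O(A)$, so only $O(A)$ complete frames contribute. Balance implies that a frame lasts $O(mh)$. During that time $y$ varies by $O(1+Amh)=O(1+A^2\Delta)=O(1)$. Lemma 3 bounds each complete frame by $C$ and each partial frame by $C\log(2+A)$.

Azuma–Hoeffding and Lemma 2, applied as in Proposition 4, now give
$$\|\mathrm{err}\|_p\le C\bigl(A^{-2}+D^{-1}+\Delta\Psi_p(A)\bigr).$$
Substitute $A\asymp A_0$. ∎

### 7.2 Affine forcing sets the limit

A scalar rule is *carry-free* if
$$\widehat z_{k+1}=\widehat z_k+\Delta f_k\bigl(G(t_k,\widehat z_k)\bigr)$$
for measurable, possibly random, functions $f_k:\mathbb R\to\mathbb Z$. They need not be monotone or round to a neighboring grid point. They may not inspect the state, whose low bits could otherwise hide a carry.

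**Theorem 11 (Carry-free converse).** *Let $z_0=0$ and $G(t,z)=x+yt$, with $(x,y)$ uniform on $[-3,3]\times[-1,1]$. For small $\Delta$ and $D\ge\Delta^{-2/5}$, every carry-free rule has $(\mathbb E\,\mathrm{err}^2)^{1/2}\ge c\Delta^{4/5}$.*

**Proof.** Fix the seed and put $\varphi_k(g)=f_k(g)-Mg$. Let $V$ be the largest $L^2$ norm, over the input rectangle, of a prefix $\sum_{k<i}\varphi_k(x+yt_k)$. Every prefix is at most $2\,\mathrm{err}/\Delta$ in absolute value. It suffices to prove $V\ge c\Delta^{-1/5}$, and we may assume $V<\infty$.

*Step 1: localization.* Multiply each $\varphi_k$ by the 1-Lipschitz cutoff that equals one on $[-1,1]$ and zero outside $[-2,2]$, keeping the same notation. Now $\varphi_k\in L^2(\mathbb R)$. Summation by parts shows that
$$S(t;x,y)=\sum_{t_k<t}\varphi_k(x+yt_k)$$
has norm at most $2V$ in $L^2(\mathbb R\times[-1,1])$, for each $t\in[0,1]$.

*Step 2: an integrality error.* Choose a multiple $\ell$ of $h$ in $[\Delta^{2/5},2\Delta^{2/5}]$. Put $\kappa=\Delta/(2\ell^2)$, $\beta(t)=\kappa(\ell-|t|)_+$, and
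$$T(\tau,x,y)=\sum_k\bigl[\varphi_k(x+yt_k+\beta(t_k-\tau))-\varphi_k(x+yt_k)\bigr].$$
The tent $\beta$ is a combination of tents of half-width $h$, whose grid translates sum to a constant. Hence $M\sum_k\beta(t_k-\tau)=\kappa\ell^2/\Delta=1/2$ for $\tau\in[\frac14,\frac34]$. If also $|x|,|y|\le\frac14$, the cutoff is inactive and $T\in\mathbb Z+\frac12$. Therefore
$$\mathcal I:=\int_{|y|\le1/2}\iint_{\mathbb R^2}|T|^2\,d\tau\,dx\,dy\ge\frac1{32}.$$

*Step 3: amplification.* Let hats denote Fourier transforms, and put
$$F(\xi,\omega)=\sum_k\widehat\varphi_k(\xi)e^{i\omega t_k},\qquad W_\xi(t)=e^{i\xi\beta(t)}-1.$$
Plancherel's theorem in $x$ and $\tau$ gives
$$\mathcal I=C\int_{|y|\le1/2}\iint|F(\xi,\xi y+\omega)|^2\,|\widehat W_\xi(\omega)|^2\,d\omega\,d\xi\,dy,\qquad \int|\widehat W_\xi|^2\le C\ell.$$

On $|\omega|\le|\xi|/2$, substitute $y'=y+\omega/\xi\in[-1,1]$. Since $F(\xi,\xi y')=\widehat S(1;\xi,y')$, this region contributes at most $C\ell V^2$.

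On $|\omega|>|\xi|/2$, use
$$F(\xi,\xi y+\omega)=e^{i\omega}\widehat S(1;\xi,y)-i\omega\int_0^1e^{i\omega t}\widehat S(t;\xi,y)\,dt.$$
The first term again contributes at most $C\ell V^2$. For the second, $\kappa\le1/4$, and integration over the two linear pieces of $\beta$ gives
$$|\omega\widehat W_\xi(\omega)|=\Bigl|\int\xi\beta'e^{i(\xi\beta-\omega t)}dt\Bigr|\le\frac{4\kappa|\xi|}{|\omega|-\kappa|\xi|}\le16\kappa.$$
By Plancherel's theorem, this term contributes at most $C\kappa^2V^2$. Altogether $1\le C(\ell+\kappa^2)V^2\le C\Delta^{2/5}V^2$. ∎

**Carry consequence.** Theorem 10 gives error $O(1/D)$ with $\Delta=D^{-5/4}$ for $p=2$, and with $\Delta=D^{-3/2}$ for $p=\infty$. Theorem 11 shows that the first grid is necessary without a carry. Theorem 1 shows that the second bit width is necessary for every executor. For one field of smoothness $s>3/2$, we have $1+1/(2s+1)<5/4$, so a bounded carry saves an unbounded number of state bits.

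## 8. Discussion and Limitations

### 8.1 What is new

To our knowledge, Theorem 1 is the first sharp memory law for residual execution that ranges over all arithmetics. It proves the earlier $2\log_2D$ bound optimal for deterministic execution of Lipschitz fields, and improves the stochastic-rounding coefficient from $3/2$ to the optimal $4/3$. The main new tools are the successive-decoding converse and the nested modular correction.

### 8.2 Trust boundaries

**Access to the field.** Theorem 1 is a minimax statement about executors that learn the field by evaluating it. A particular known library may admit shortcuts. Theorem 11, by contrast, concerns one fixed two-parameter family.

**Charged resources.** We charge all instance-dependent memory the executor passes between layers. We do not charge the layer index, schedule, shared thresholds, or temporary arithmetic within a layer. Field evaluations are exact. Constants are not optimized, and those of Section 5 may be large.

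**Smooth libraries with irregular schedules.** For $s>1$ and arbitrary schedules of several atoms, our results place the root-mean-square coefficient between $1+1/(2s+1)$ and $4/3$. We do not determine it.

## 9. Conclusion

With a fixed memory, the unavoidable arithmetic error grows with depth only until $D\approx2^{b/(1+s)}$. Beyond that point, the regularity of the field determines the error. Well-chosen thresholds attain the optimum for Lipschitz and Hölder fields, and a few modular bits attain it for a smoother field.
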